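# Stable High Breakdown Regression in Polynomial Time for Regular Clean Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For any fixed contamination fraction below 1/2, this paper gives a regression, scale and affine equivariant estimator that is stable and computable in polynomial time, provided that the clean data satisfy two sum of squares conditions. The estimator equals least squares on the clean data. On the contaminated samples it is a Lipschitz function of the predictors and the responses, with a constant free of the sample size $n$ and the number of predictors $p$. For suitable tuning constants, the conditions hold with probability tending to one at the normal model, and at many others, when $n$ exceeds a fixed power of $p$. Some condition is unavoidable: an equivariant estimator that stays bounded and Lipschitz in the responses under $m$ outliers at every sample in general position exists if and only if $3m\le n-p$.

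KEY WORDS: Equivariance; Leverage Groups; Lipschitz Continuity; Outliers; Sum of Squares.

## 1. INTRODUCTION

Can a high breakdown regression estimator be computed efficiently and also respond only slightly to slight changes in the data? Huber and Ronchetti (2009) objected to the available estimators on both counts, and knew of none that was "demonstrably stable." Olive and Hawkins (2011) met the first objection with `hbreg`, which uses a criterion to choose among least squares (OLS) and two resistant fits. Their estimator is fast, high breakdown and asymptotically equivalent to OLS. However, it is not regression equivariant, and it jumps when the choice changes. This paper treats the two objections together.

In the linear model $Y=X\beta+e$, the matrix $X$ is $n\times p$. Put $d=p+1$ and $Z=[X\ Y]$, so that the rows $z_i^T$ of $Z$ are the cases. An estimator is *equivariant* if
$$\hat\beta(XA,\ cY+Xb)=A^{-1}\{c\hat\beta(X,Y)+b\}$$
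for all nonsingular $A$, all $c\ne0$ and all $b$. The three parts are called affine, scale and regression equivariance. The *breakdown value* at a sample is the smallest fraction of cases whose replacement can make $\|\hat\beta\|$ arbitrarily large. A sample is in *general position* if every $p$ rows of $X$ are linearly independent.

Let $Z^\circ=[X^\circ\ Y^\circ]$ be the clean data, let $S=Z^{\circ T}Z^\circ/n$ be nonsingular, and let $\sigma^2$ be the mean squared OLS residual of $Z^\circ$. Measure the distance between two samples by
$$D(Z,Z')=\Big[\frac1n\sum_{i=1}^n\min\{1,\ (z_i-z_i')^TS^{-1}(z_i-z_i')\}\Big]^{1/2}.$$
Fix $\varepsilon<1/2$, and suppose that $Z^\circ$ is regular in the sense of Section 3. The main result is an equivariant estimator that equals OLS at $Z^\circ$ and satisfies
$$n^{-1/2}\|X^\circ\{\hat\beta(Z)-\hat\beta(Z')\}\|\le C\sigma D(Z,Z')\tag{1}$$
whenever $Z$ and $Z'$ each arise from $Z^\circ$ by replacing at most $\varepsilon n$ cases and slightly perturbing the rest. At all such samples it can be computed in time polynomial in both $n$ and $p$. The constant $C$ depends only on $\varepsilon$ and the regularity constants.

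Inequality (1) has three consequences. Since $D\le1$, the breakdown value at $Z^\circ$ exceeds $\varepsilon$. Changing $j$ cases moves the fit by $O(\sqrt{j/n})$. Finally, small errors in the data have a proportionally small effect, wherever the outliers lie.

Hettmansperger and Sheather (1992) and Ellis (1998) documented the instability of least median of squares. Davies (1993) constructed a high breakdown regression functional that is Lipschitz at models with normal errors, without a polynomial time algorithm.

Polynomial time estimators with dimension free error bounds are given by Klivans, Kothari and Meka (2018) and Bakshi and Prasad (2021). Large outlier fractions are handled by Karmalkar, Klivans and Kothari (2019), Raghavendra and Yau (2020) and Ivkov and Kothari (2022). Our regularity conditions are versions of the certifiable moment and anticoncentration conditions of these papers. Their error bounds do not prevent a jump between two nearly identical contaminated samples.

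The closest results come from differential privacy. Kothari, Manurangsi and Velingker (2022) stabilize a sum of squares estimator against the replacement of one case, for a small outlier fraction. We borrow their use of a strongly convex function of the case weights and of a variable trimming level. Brown et al. (2024) give a reweighted OLS fit that is stable in the same sense, with at most order $n/p$ outliers. Iverson, Kamath, Mouzakis and Smith (2026) study the sensitivity of robust estimators to replacing cases of a sample drawn from the model. We know of no earlier polynomial time estimator for which (1) has been proved, even for small $\varepsilon$.

Section 2 finds the best Lipschitz constant at any fixed design, and shows that stability at all samples in general position limits the outlier fraction to 1/3. Section 3 constructs the estimator and proves (1). Section 4 gives models that produce regular data.

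## 2. LIMITS ON STABILITY

A single outlier can make `hbreg` jump. That estimator leaves OLS only for a fit whose criterion value is smaller by a fixed factor $a>1$. Start at a sample where it chooses OLS, and move one response continuously to infinity. Barring exact fits, the ratio of its criterion value to that of OLS is always either 1 or at most $1/a$. Both occur, since OLS is unbounded and `hbreg` is not. Hence `hbreg` is discontinuous along the path.

The first theorem gives the exact amount of instability that robustness forces. Write $X_J$ for the rows of $X$ in a set $J$.

**Theorem 1.** Fix $X$, a positive definite $p\times p$ matrix $A$, and $m<n/2$. Let $\lambda$ be the largest number such that $\|X_Jb\|^2\ge\lambda b^TAb$ for all $b$ and all sets $J$ of $n-2m$ cases. Consider the regression and scale equivariant estimators that stay bounded when any $m$ responses are changed. If $\lambda>0$, the smallest constant $C$ for which one of them satisfies
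$$\|A^{1/2}\{\hat\beta(Y)-\hat\beta(Y')\}\|\le C\|Y-Y'\|\quad\text{for all }Y,Y'$$
is $\lambda^{-1/2}$. If $\lambda=0$, there is no such constant.

**Proof.** If $Y$ has at most $m$ nonzero entries, then $c\hat\beta(Y)=\hat\beta(cY)$ is bounded in $c$, so $\hat\beta(Y)=0$. This gives the exact fit property of Rousseeuw and Leroy (1987): $\hat\beta(y)=b$ on the set $\mathcal E$ of pairs $(y,b)$ for which $y-Xb$ has at most $m$ nonzero entries.

Split the complement of $J$ into sets $J_1$ and $J_2$ of size $m$. Let $Y$ equal $Xb$ on $J_1$ and 0 elsewhere. Let $Y'$ equal 0 on $J_2$ and $Xb$ elsewhere. The two fits are 0 and $b$, while $\|Y-Y'\|=\|X_Jb\|$. This proves the lower bound.

Now let $\lambda>0$, and in this proof write $|b|^2=\lambda b^TAb$. Any two pairs in $\mathcal E$ satisfy $|b-b'|\le\|y-y'\|$. Let $(\hat u,\hat\beta)$ minimize over $(u,t)$ the function
$$2\|Y-u\|^2+\sup_{(y,b)\in\mathcal E}\{|t-b|^2-\|u-y\|^2\}.\tag{2}$$
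Up to a constant, (2) is $\|u\|^2+|t|^2-4Y^Tu$ plus a supremum of affine functions that is free of $Y$ and finite on $\mathcal E$. So the minimizer exists and is unique. Adding the strong convexity inequalities for $Y$ and $Y'$ gives
$$|\hat\beta-\hat\beta'|^2\le2(Y-Y')^T(\hat u-\hat u')-\|\hat u-\hat u'\|^2\le\|Y-Y'\|^2.$$
The estimator is regression and scale equivariant because $\mathcal E$ is invariant under these transformations.

If $(Y,b)\in\mathcal E$, then (2) vanishes at $(Y,b)$ and is at least $\|u-Y\|^2+|t-b|^2$ everywhere, so $\hat\beta(Y)=b$. Finally, let $Y'$ differ from an arbitrary $Y$ in $m$ entries. Setting the other entries of $Y'$ to zero gives a vector whose fit is 0. Hence $|\hat\beta(Y')|\le\|Y\|$. $\square$

For $A=X^TX$, OLS has $C=1$, and $1-\lambda$ is the largest eigenvalue of any $2m\times2m$ principal submatrix of the hat matrix. Thus the price of robustness is set by the worst leverage group of $2m$ cases.

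Comparing two exact fits is an old device; see Stefanski (1991). Formula (2) is a constructive form of the Kirszbraun (1934) extension theorem, in the spirit of Lasry and Lions (1986) and Azagra, Le Gruyer and Mudarra (2021). Cohen, DeVore, Petrova and Wojtaszczyk (2022) use that theorem in a similar way for sparse recovery.

Next allow outliers in the predictors. Call an estimator *$m$-stable* at a sample if there is a constant $C$ with two properties. Every sample obtained by replacing at most $m$ cases has $\|\hat\beta\|\le C$. Any two such samples with the same predictors $X'$ satisfy $\|\hat\beta(X',Y')-\hat\beta(X',Y'')\|\le C\|Y'-Y''\|$.

**Theorem 2.** Let $n>p$. An equivariant estimator that is $m$-stable at every sample in general position exists if and only if $3m\le n-p$.

**Proof.** Suppose that $3m>n-p$ and that such an estimator exists. Take $X$ in general position and $b\ne0$ orthogonal to $p-1$ of its rows. Split the other rows into sets $J_1,J_2,J_3$ of size at most $m$. Let $Y$ equal $Xb$ on $J_1$ and 0 elsewhere.

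Form $X'$ by moving the rows in $J_3$ so that $|x_i'^Tb|\le\delta$, keeping general position. Let $Y'$ equal 0 on $J_2$ and $X'b$ elsewhere. Both $(X',Y)$ and $(X',Y')$ differ from $(X,Y)$ only on $J_3$. By the exact fit property at $X'$, their fits are 0 and $b$. But $\|Y-Y'\|\le\delta\sqrt m$, and $\delta$ is arbitrary.

Now suppose that $3m\le n-p$. Let $A(X)$ be the positive definite matrix of largest determinant that is at most $X_J^TX_J$ for every set $J$ of $n-2m$ cases. It is unique, by strict concavity of the log determinant, so it is affine equivariant. Use (2) with $A=A(X)$, for which $\lambda\ge1$. If some $X_J$ has rank below $p$, use OLS.

After $m$ cases of a sample in general position are replaced, every $J$ still contains $p$ clean cases, and some $J$ contains only clean cases. So $\det A$ is bounded away from 0 and $A$ is bounded above, uniformly over the replacements. Hence $A^{-1}$ is bounded too, and the two bounds in the proof of Theorem 1 give $m$-stability. $\square$

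Thus general position, the usual assumption on clean data, cannot guarantee stability once a third of the cases are outliers.

## 3. A STABLE HIGH BREAKDOWN REGRESSION ESTIMATOR

The plan is to downweight the cases as little as possible, while requiring in every direction that a trimmed second moment of the data control the fourth moment of the weighted data. For $n\times d$ matrices $V$ and $U$ with rows $v_i^T$ and $u_i^T$, define
$$P_V(\theta)=\frac1n\sum_i(v_i^T\theta)^4,\qquad Q_U(a,\theta)=\frac1n\sum_ia_i(u_i^T\theta)^2,$$
where $\theta\in\mathbb R^d$ and $a\in\{0,1\}^n$. With $\theta=(-b^T,1)^T$, minimizing $nQ_Z$ over vectors $a$ with a given number of ones yields the least trimmed squares (LTS) criterion of $b$.

The search over $(a,\theta)$ is replaced by its sum of squares relaxation. Fix an integer $k\ge4$, and regard polynomials as functions on $\{0,1\}^n\times\mathbb R^d$. A *pseudo-expectation of level $\ell$* is a linear functional $L$, on the polynomials of degree at most $2k$ in each of $a$ and $\theta$, such that
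$$L(1)=1,\qquad L(f^2)\ge0,\qquad L\{(\bar a-1+\ell)g^2\}\ge0.$$
Here $\bar a$ is the mean of the $a_i$, $f$ is any polynomial of degree at most $k$ in each of $a$ and $\theta$, and $g$ is any polynomial of degree at most $k$ in $\theta$ alone. Evaluation at a point where $a$ has at most $\ell n$ zeros is an example. A functional of level $\ell$ also has every larger level.

Fix rational $\varepsilon,\tau>0$ with $2\varepsilon+3\tau<1$, and an integer $\kappa\ge2$. The clean data $Z^\circ$ are *regular* if $S$ is nonsingular and the following hold.

- (R1) The polynomial $\kappa^4(\theta^TS\theta)^2-P_{Z^\circ}(\theta)$ is a sum of squares.
- (R2) Every $L$ of level $2\varepsilon+3\tau$ satisfies $L\{(\theta^TS\theta)^k\}\le\kappa^{2k}L(Q_{Z^\circ}^k)$.

Condition (R1) bounds the kurtosis. Condition (R2) excludes extreme leverage groups of slightly more than $2\varepsilon n$ cases, and plays the role of $\lambda>0$ in Theorem 1.

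Let $\mathcal N$ be the set of samples $Z$ for which
$$\sum(z_i-z_i^\circ)^TS^{-1}(z_i-z_i^\circ)\le\rho^2n,\qquad\rho=\min\{\tau,1/(4\kappa)\},$$
where the sum is over some set of at least $(1-\varepsilon)n$ cases. The other cases are arbitrary.

Put
$$\mu=\varepsilon+\tau,\quad h=(4\kappa^2)^8,\quad B=35\kappa^4,\quad R=4\kappa B,\quad\Lambda=2(2\kappa B)^8/\tau.$$
Consider pairs $(j,L)$ in which $j$ is an integer, $0\le j\le\tau n$, and $L$ has level $\mu+j/n$. Call the pair *admissible* if $L(Q_Z^k)\le R^{2k}$. Define
$$F_Z(V,U)=\sup_{\text{admissible }(j,L)}\{L(P_V-Q_U^k)-\Lambda j/n\}.\tag{3}$$
Evaluation at $\theta=0$ shows that $F_Z\ge0$.

For a matrix or vector $A$, let $\|A\|_n^2=\operatorname{tr}(AA^T)/n$. For a positive definite $d\times d$ matrix $M$, let $\|A\|_M^2=\operatorname{tr}(AM^{-1}A^T)/n$. With $w\in\mathbb R^n$, $W=\operatorname{diag}(w)$ and a large constant $K$, set
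$$\Phi_{Z,M}(w,V,U)=\|1-w\|_n^2+K\|WZ-V\|_M^2+K\|Z-U\|_M^2+[F_Z(V,U)-h]_+.$$
The free copies $V$ and $U$ play the part of $u$ in (2). They need a metric $M$, which must itself be estimated stably. Let $\Gamma(w,Z)=n^{-1}\sum_iw_i^3z_iz_i^T$. The estimator has three steps.

- Let $w^{(0)}$ minimize $\|1-w\|_n^2+[F_Z(WZ,Z)-h]_+$.
- Given $w^{(t)}$, put $M=\Gamma(w^{(t)},Z)$ and take $w^{(t+1)}$ from the minimizer of $\Phi_{Z,M}$.
- Let $\hat w=\lim w^{(t)}$ and $\hat M=\Gamma(\hat w,Z)$. Let $\hat\beta$ be the weighted least squares fit with weights $\hat w_i^3$.

If a step is not well defined, use OLS. This does not happen on $\mathcal N$.

**Theorem 3.** There are constants $K$ and $C$, depending only on $(\varepsilon,\tau,k,\kappa)$, such that $\hat\beta$ is equivariant and the following hold for every $p$, every $n\ge k/\tau$ and every regular $Z^\circ$.

i) $\hat\beta(Z^\circ)$ is the OLS fit.

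ii) Inequality (1) holds for all $Z,Z'\in\mathcal N$. Moreover, $\|\hat w-\hat w'\|_n$ and $\|S^{-1/2}(\hat M-\hat M')S^{-1/2}\|_{op}$ are at most $CD(Z,Z')$.

iii) For rational $Z\in\mathcal N$, a deterministic algorithm finds $\hat\beta(Z)$ to within $2^{-b}$ in time polynomial in $b$ and the bit length of $Z$. The degree of the polynomial depends only on $k$.

The weights do not change when $Z$ is replaced by $ZA$ with $A$ nonsingular: replace $V,U,M,\theta$ by $VA,UA,A^TMA,A^{-1}\theta$. This proves equivariance. It also lets us use *standard coordinates*, in which $S=I$ and $\sigma=1$. Put
$$|L|=L(\|\theta\|^{2k})^{1/(2k)},\qquad\alpha_L(V)=L(P_V)^{1/4},\qquad\gamma_L(U)=L(Q_U^k)^{1/(2k)}.$$

**Lemma 1.** The functions $\alpha_L$ and $\gamma_L$ are seminorms, and neither increases when rows are multiplied by numbers in $[0,1]$. Also
$$\alpha_L(V)\le|L|\max_i\|v_i\|,\qquad\gamma_L(U)\le|L|\,\|U\|_{op}/\sqrt n\le|L|\,\|U\|_n.$$
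The second derivative of $L(Q_U^k)$ in the direction $H$ is at most $4k^2\gamma_L(U)^{2k-2}\gamma_L(H)^2$.

**Proof.** Call a polynomial *simple* if it is a sum of squares of polynomials of degree at most one in each of $a$ and $\theta$. Then $L$ is nonnegative on products of at most $k$ simple polynomials. In particular, $L(f^k)\le L(g^k)$ if $f$ and $g-f$ are simple.

For simple $f$ and $g$ and $0<r<k$, we have $L\{f^{r-1}g^{k-r-1}(f-tg)^2\}\ge0$ for all real $t$. So the sequence $L(f^rg^{k-r})$ is log convex, and
$$L(f^rg^{k-r})\le L(f^k)^{r/k}L(g^k)^{1-r/k}.\tag{4}$$

The polynomials $Q_U$ and $\|U\|_{op}^2\|\theta\|^2/n-Q_U$ are simple, and so is the decrease in $Q_U$ when rows are shrunk. Next, $(v^T\theta)^4$ is a square, $\|v\|^4\|\theta\|^4-(v^T\theta)^4$ is a product of two simple polynomials, and $L(\|\theta\|^4)\le|L|^4$ by (4). These facts give the bounds and the monotonicity.

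With $f=n^{-1}\sum a_i(u_i^T\theta)(h_i^T\theta)$, where $h_i^T$ is a row of $H$, the second derivative is
$$4k(k-1)L(Q_U^{k-2}f^2)+2kL(Q_U^{k-1}Q_H)\ge0.$$
By Lagrange's identity, $Q_UQ_H-f^2$ is a sum of squares, so (4) gives the upper bound. The second derivative of $L(P_V)$ is also $L$ of a sum of squares. Thus $\alpha_L^4$ and $\gamma_L^{2k}$ are convex, even, nonnegative and homogeneous, and their roots are seminorms. $\square$

Define the seminorm $N(V)=\sup\{\alpha_L(V):|L|\le1\}$. Rescaling $\theta$ shows that $\alpha_L(V)\le N(V)|L|$. We have $N(V)\le\max_i\|v_i\|$, and $N(Z^\circ)\le\kappa$ by (R1).

For a set $J$ of cases, let $L^J$ be $L$ applied after substituting $a_i=0$ for $i\in J$. This raises the level by at most $|J|/n$, since each $(1-a_i)g^2$ is a square. It leaves $|L|$ and $\alpha_L$ unchanged. Its effect on $\gamma_L$ is to set the rows in $J$ to zero.

For $Z\in\mathcal N$, let $G$ consist of those cases in the defining sum that have $\|z_i-z_i^\circ\|\le1$. Then $|G|\ge(1-\varepsilon-\rho^2)n\ge(1-\mu)n$. A subscript $G$ will mean that the rows outside $G$ are set to zero.

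**Lemma 2.** Let $Z\in\mathcal N$ and $\|U-Z\|_n\le\rho$.

a) Every $L$ of level $\mu+\tau$ has $|L|\le2\kappa\gamma_L(U)$.

b) If $N(V)\le b$ with $1\le b\le B$, then $F_Z(V,U)\le(2\kappa b)^8$. Moreover, any pair $(j,L)$ for which the expression in (3) is nonnegative is admissible and has $j\le\tau n/2$.

c) If $F_Z(V,U)\le h+1$, then $N(V)\le B-1$.

**Proof.** a) The functional $L'=L^{G^c}$ has level $2\mu+\tau=2\varepsilon+3\tau$. Also $\|(U-Z^\circ)_G\|_n\le2\rho$. By (R2) and Lemma 1,
$$\gamma_L(U)\ge\gamma_{L'}(U)\ge(1/\kappa-2\rho)|L|\ge|L|/(2\kappa).$$

b) Put $\gamma=\gamma_L(U)$. By a), the expression is at most $(2\kappa b\gamma)^4-\gamma^{2k}-\Lambda j/n$. This is negative if $\gamma>2\kappa b$, and at most $(2\kappa b)^8-\Lambda j/n$ otherwise. So if the expression is nonnegative, then $j\le\tau n/2$ and $\gamma_L(Z)\le(1+2\kappa\rho)\gamma\le R$.

c) Take any $L$ with $|L|\le1/2$, and substitute the indicator $1_G$ for $a$. The result has level $\mu$. Both $\|U_G\|_{op}$ and $\|Z_G\|_{op}$ are at most $2\sqrt n$, so its values of $\gamma$ at $U$ and $Z$ are at most 1. Hence it is admissible with $j=0$, and $L(P_V)\le h+2$. Thus $N(V)\le2(h+2)^{1/4}\le B-1$. $\square$

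**Proof of Theorem 3.** Let $c_1=(\tau/2)^3/(8\kappa^2)$ and $c_2=2B^2$. Let $\mathcal M$ be the set of symmetric matrices with eigenvalues in $[c_1,c_2]$. Throughout, $Z,Z'\in\mathcal N$, $M,M'\in\mathcal M$ and $K\ge4c_2/\rho^2$. The symbol $c$ denotes constants that depend on $(\varepsilon,\tau,k,\kappa)$ but not on $K$.

*Step 1: convexity.* Since $N(Z_G)\le\kappa+1\le2\kappa$, Lemma 2b gives $F_Z(Z_G,Z)\le h$. Hence
$$\Phi_{Z,M}(1_G,Z_G,Z)=|G^c|/n\le\mu<1.\tag{5}$$
Every point with $\Phi_{Z,M}\le1$ has $\|U-Z\|_n\le\sqrt{c_2/K}\le\rho/2$. So we may work on the convex set where $\|U-Z\|_n\le\rho$.

On this set an admissible $L$ has $|L|\le2\kappa R$ and $\gamma_L(U)\le2R$. By Lemma 1, the second derivative of $L(Q_U^k)$ in the direction $H$ is at most $c\|H\|_n^2$. Therefore, for large $K$, the function
$$[F_Z(V,U)-h]_++(K/2)\|Z-U\|_M^2$$
is finite, continuous and convex. The rest of $\Phi_{Z,M}$ is a strictly convex quadratic. So there is a unique minimizer $s=(w,V,U)$, and every $\tilde s$ in the set satisfies
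$$\Phi_{Z,M}(\tilde s)-\Phi_{Z,M}(s)\ge\|\tilde w-w\|_n^2+K\|(\tilde WZ-\tilde V)-(WZ-V)\|_M^2+\tfrac K2\|\tilde U-U\|_M^2.\tag{6}$$

*Step 2: bounds at the minimizer.* Let $E=WZ-V$ have rows $\eta_i^T$. For single rows, write $\langle x,y\rangle=x^TM^{-1}y$ and $|x|^2=\langle x,x\rangle$. Multiplying $(w_i,v_i)$ by $t\in[0,1]$ does not increase $F_Z$. So $(1-tw_i)^2+Kt^2|\eta_i|^2$ has a nonpositive derivative at $t=1$, that is,
$$K|\eta_i|^2\le w_i(1-w_i)\le1/4.\tag{7}$$
In particular, $0\le w_i\le1$ and $N(E)\le\sqrt{c_2/(4K)}\le1$. By (5) and Lemma 2c, $N(V)\le B-1$. Hence
$$N(WZ)\le B,\qquad\|1-w\|_n^2\le|G^c|/n\le\mu.\tag{8}$$

The first bound in (8), applied to point evaluations, gives $\Gamma(w,Z)\le B^2I$. By the second, the fraction of cases with $w_i<\tau/2$ is at most $\mu/(1-\tau)\le\mu+\tau$. Apply Lemma 2a to point evaluations at which $a$ indicates the remaining cases. Together these give
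$$2c_1I\le\Gamma(w,Z)\le(c_2/2)I.\tag{9}$$
The same arguments, with $E=0$ and $U=Z$, show that $w^{(0)}$ is unique, lies in $[0,1]^n$, and satisfies (8) and (9).

*Step 3: from weights to moments.* Let $w,w'\in[0,1]^n$ satisfy $N(WZ)\le B$ and $N(W'Z')\le B$. We claim that
$$\|\Gamma(w,Z)-\Gamma(w',Z')\|_{op}\le c\{\|w-w'\|_n+D(Z,Z')\}.\tag{10}$$
Put $\Delta_i=z_i'-z_i$ and $J=\{i:\|\Delta_i\|>1\}$, so that $|J|/n\le D^2$. For a unit vector $\theta$, let $t_i=z_i^T\theta$ and $t_i'=z_i'^T\theta$. Both $w_it_i$ and $w_i't_i'$ have mean fourth power at most $B^4$.

By the Cauchy-Schwarz inequality, the cases in $J$ contribute at most $2B^2\sqrt{|J|/n}$. For $i\notin J$,
$$|w_i^3t_i^2-w_i'^3t_i'^2|\le\tfrac32|w_i-w_i'|\{(w_it_i)^2+(|w_i't_i'|+1)^2\}+\|\Delta_i\|(2|w_i't_i'|+1).$$
Averaging and using the Cauchy-Schwarz inequality again proves (10).

*Step 4: changing the metric.* Let $T$ be $E$ stacked on $Z-U$. Comparing the minimizer with $(w,WZ,Z)$ gives
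$$K\|T\|_M^2\le|F_Z(WZ,Z)-F_Z(V,U)|\le c\{N(E)+\|Z-U\|_n\}\le cK^{-1/2}.$$
The middle inequality holds because $\alpha_L$ and $\gamma_L$ are seminorms, and their values at these matrices, like $|L|$, are at most $c$ for admissible $L$. Thus $\|T\|_n^2\le cK^{-3/2}$.

Let $s'$ and $T'$ belong to $M'$, with the same $Z$. Add $\Phi_{Z,M'}(s)-\Phi_{Z,M'}(s')\ge0$ to (6) with $\tilde s=s'$. The terms involving $F_Z$ cancel, leaving
$$\|w-w'\|_n^2+\frac K{2c_2}\|T-T'\|_n^2\le\frac Kn\operatorname{tr}\{(T'-T)(M^{-1}-M'^{-1})(T'+T)^T\}.$$
The right side is at most $Kc_1^{-2}\|M-M'\|_{op}\|T-T'\|_n\|T+T'\|_n$. Completing the square in $\|T-T'\|_n$ yields
$$\|w-w'\|_n\le cK^{-1/4}\|M-M'\|_{op}.\tag{11}$$

Let $\Psi_Z(M)=\Gamma(w,Z)$, where $w$ comes from the minimizer of $\Phi_{Z,M}$. By (9), (10) and (11), we can fix an integer $K$ so large that $\Psi_Z$ maps $\mathcal M$ into itself and is a contraction with factor 1/2. Hence the iteration converges, and $\hat M$ is the unique fixed point in $\mathcal M$. At $Z=Z^\circ$ we may take $G$ to be all of the cases, so (8) gives $\hat w=1$. This proves i).

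*Step 5: changing the data.* Fix $M$, suppose that $D=D(Z,Z')\le\rho/2$, and let $s$ and $s'$ be the minimizers for $Z$ and $Z'$. Take $J$ as in Step 3, so that $|J|\le\tau n/2$.

Form $\tilde s'$ from $s'$ by setting $(w_i',v_i',u_i')=(0,0,z_i)$ for $i\in J$. Form $\tilde s$ from $s$ by setting $(w_i,v_i,u_i)=(0,0,z_i')$ for $i\in J$. Then $\|\tilde U'-Z\|_n\le\rho$ and $N(\tilde V')\le B$, and likewise for $\tilde s$ and $Z'$. We first show that
$$F_Z(\tilde V',\tilde U')\le F_{Z'}(V',U')+\Lambda|J|/n.\tag{12}$$
Take a pair $(j,L)$ with nonnegative value in the supremum on the left. By Lemma 2b, $j\le\tau n/2$, so $(j+|J|,L^J)$ is again a pair. By Lemma 1, its value at $(V',U')$ is smaller by at most $\Lambda|J|/n$. Lemma 2b for $Z'$ shows that $F_{Z'}(V',U')$ is the supremum over all pairs, admissible or not. This proves (12), and the same holds with the two samples interchanged.

Now add $\Phi_{Z',M}(\tilde s)-\Phi_{Z',M}(s')\ge0$ to the left side of (6), applied to $\tilde s'$. By (12), the terms involving $F$ total at most $2\Lambda|J|/n$. The quadratic terms of the cases in $J$ total at most $2|J|/n$. For $i\notin J$, put $f_i=w_i'z_i-v_i'-\eta_i$. The quadratic terms of case $i$ total $1/n$ times
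$$2K\langle\Delta_i,u_i'-u_i\rangle+2K(w_i-w_i')\langle\eta_i,\Delta_i\rangle-2Kw_i'\langle f_i,\Delta_i\rangle+K(w_i^2-w_i'^2)|\Delta_i|^2.$$
By (7), this is at most
$$\tfrac12(w_i-w_i')^2+K|f_i|^2+\tfrac K2|u_i'-u_i|^2+5K|\Delta_i|^2.$$
The right side of (6) absorbs the first three terms, so
$$\frac1{2n}\sum_{i\notin J}(w_i-w_i')^2\le(2+2\Lambda)\frac{|J|}n+\frac{5K}{c_1n}\sum_{i\notin J}\|\Delta_i\|^2.$$
Since $|w_i-w_i'|\le1$ on $J$, it follows that
$$\|w-w'\|_n\le c\sqrt K\,D.\tag{13}$$

*Step 6: proof of ii).* If $D\le\rho/2$, the contraction property, (10) and (13) give
$$\|\hat M-\hat M'\|_{op}=\|\Psi_Z(\hat M)-\Psi_{Z'}(\hat M')\|_{op}\le\tfrac12\|\hat M-\hat M'\|_{op}+c\sqrt K\,D.$$
This bounds $\hat M-\hat M'$, and then (11) and (13) bound $\hat w-\hat w'$. If $D>\rho/2$, both bounds follow from $\hat M,\hat M'\in\mathcal M$ and $\hat w,\hat w'\in[0,1]^n$. Finally, $\hat\beta=\hat M_{xx}^{-1}\hat M_{xy}$. On $\mathcal M$ this map is Lipschitz for the operator norm, with a constant that depends only on $c_1$ and $c_2$. This proves (1).

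*Step 7: proof of iii).* Return to the original coordinates, and let "poly" denote a polynomial in the input length. We use the ellipsoid method in the following form (Grötschel, Lovász and Schrijver 1988, ch. 4). Suppose that a convex body with an efficient membership test lies between known balls of radii $2^{-\rm poly}$ and $2^{\rm poly}$. Suppose that a convex function on it is bounded by $2^{\rm poly}$ and can be efficiently evaluated to any precision. Then the function can be minimized to within $2^{-b}$ in time polynomial in $b$ and the input length.

The rational matrix $Z_G^TZ_G/n$ lies between $S/(4\kappa^2)$ and $4S$. So the eigenvalues of $S$ lie between $2^{-\rm poly}$ and $2^{\rm poly}$. For each $j$, the admissible $L$ are described by linear matrix inequalities in their $(nd)^{O(k)}$ values on nonconstant monomials. These values are bounded by $2^{\rm poly}$, by the Cauchy-Schwarz inequality and $|L|\le2\kappa R$.

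For an interior point, let $a$ be uniform on the vectors with at most $k$ zeros. Independently, let $\theta$ be $N(0,2^{-\rm poly}I)$, with variance small enough that $L(Q_Z^k)<1$. Multilinear polynomials of degree at most $k$ are determined by their values on those vectors, and $\mu n>k$. So all of the inequalities are strict at this rational point, and they hold in a ball of radius $2^{-\rm poly}$ around it. Hence $F_Z$ can be evaluated to any precision in polynomial time.

The minimizer of $\Phi_{Z,M}$ lies in the set where $w\in[0,1]^n$, $K\|E\|_M^2\le1$ and $K\|Z-U\|_M^2\le1$. This is a product of a cube and two ellipsoids, on which $\Phi_{Z,M}$ is convex. So $\Phi_{Z,M}$ can be minimized to any precision, and (6) converts precision in the value into precision in $w$. The same applies to $w^{(0)}$.

By the margin in (9), the rounded iterates stay in $\mathcal M$. Each iteration halves the earlier errors, so $b+{\rm poly}$ iterations suffice. $\square$

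Neither part of the modulus in (1) can be improved by more than a constant for an estimator satisfying i). Adding a small $X^\circ b$ to the responses moves an equivariant fit by $b$, so $C\ge1$.

For the square root, start in standard coordinates from a sample that is regular with room to spare. Replace a small fraction $j/n$ of its cases by copies of $(tx_0^T,t)$, or by copies of $(tx_0^T,-t)$, where $\|x_0\|=1$ and $t=(n/j)^{1/4}$. This adds at most $4\|\theta\|^4$ to $P$ and uses up $j/n$ of the level in (R2), so both samples are regular. Their OLS fits differ by at least $\sqrt{j/n}$.

## 4. MODELS THAT GIVE REGULAR DATA

The next theorem adapts the method of Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020), which certifies anticoncentration with a polynomial that is peaked at zero.

**Theorem 4.** Let $(\xi,s)$ have a fixed distribution on $\mathbb R^r\times(0,\infty)$, with $E\|\xi\|^4<\infty$, $Es^8<\infty$, and $P(\xi^Tu=0)=0$ for every $u\ne0$. Let the clean cases be iid copies of $z=A(\xi^T,sg^T)^T$, where $A$ is nonsingular and $g\sim N_{d-r}(0,I)$ is independent of $(\xi,s)$. If $2\varepsilon+3\tau<1$, there are $k$, $\kappa$ and $c>0$, free of $d$ and $A$, such that $Z^\circ$ is regular with probability tending to one, uniformly over $r\le d\le n^c$.

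**Proof.** Regularity is invariant under nonsingular linear maps, so assume that $A=I$ and $Ezz^T=I$. Split $\theta$ into $\theta_1$ and $\theta_2$ to match $\xi$ and $g$. Write $f\preceq f'$ if $f'-f$ is a sum of squares. We use two facts.

First, suppose that a form $f$ of degree $2j$ has absolute coefficients summing to $\eta$. Then $\pm f\preceq\eta\|\theta\|^{2j}$, since each monomial is a product of two monomials of degree $j$. So if a random form of fixed degree has coefficients with bounded variances, the average of $n$ copies is within $O_P(d^{2j}/\sqrt n)\|\theta\|^{2j}$ of its mean in this order. This error tends to zero if $c$ is small.

Second, a sum of squares form in $(x,t)$ that is even in $t$ can be written as $\sum f_i(x,t^2)^2+t^2\sum f_i'(x,t^2)^2$. So it remains a sum of squares when $t^2$ is replaced by $\|\theta\|^2$ or $\|\theta_2\|^2$, and $x$ by linear forms in $\theta$.

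All statements about the sample below hold with probability tending to one. By the first fact, $I/2\le S\le2I$. So it suffices to prove (R1) and (R2) with $\|\theta\|^2$ in place of $\theta^TS\theta$. Condition (R1) follows from the first fact, the law of large numbers, and
$$(z^T\theta)^4\preceq8\|\xi\|^4\|\theta\|^4+8s^4(g^T\theta_2)^4,\qquad E\{s^4(g^T\theta_2)^4\}=3Es^4\,\|\theta_2\|^4.$$

For (R2), put $\ell=2\varepsilon+3\tau$ and $\delta=(1-\ell)/4$. Let $\chi$ indicate the event $\|\xi\|+s\le b$, with $b$ chosen so that $P(\chi=0)<\delta$. For unit $\theta$, the variable $z^T\theta$ is distributed jointly with $\chi$ as $\xi^T\theta_1+tsg_1$. Here $t=\|\theta_2\|$ and $g_1$ is standard normal. This distribution has no atom at zero, and $(\theta_1,t)$ ranges over a compact set that is free of $d$.

By Dini's theorem, $E\min\{1,(\omega z^T\theta)^{-2}\}\to0$ uniformly as $\omega\to\infty$. Fix $\omega$ so that this is below $\delta/2$. The Taylor polynomials of $\sin(\omega x)/(\omega x)$, evaluated at $x=z^T\theta$, converge in mean square on $\{\chi=1\}$ uniformly in $\theta$. This follows by dominated convergence, since the absolute series is at most $\exp\{\omega b(1+|g_1|)\}$ there. Hence some even polynomial $q$, of degree $2m\ge2$, satisfies
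$$q(0)=1,\qquad E\{\chi q(z^T\theta)^2\}<\delta\quad\text{for all unit }\theta.$$

Let $q(z,\theta)=\|\theta\|^{2m}q(z^T\theta/\|\theta\|)$. Then $\delta\|\theta\|^{4m}-E\{\chi q(z,\theta)^2\}$ is a positive definite form in $(\theta_1,t)$ that is even in $t$ and free of $d$. Reznick (1995) showed that a positive definite form becomes a sum of squares when multiplied by any sufficiently high power $\nu$ of the squared norm. Take $\nu\ge2$ and $k=2m+\nu$. The two facts give
$$\|\theta\|^{2\nu}\frac1n\sum_i\chi_iq(z_i,\theta)^2\preceq2\delta\|\theta\|^{2k}.\tag{14}$$

For some constant $C_0$, $1\le q(x)^2+C_0x^2$ for all real $x$. Nonnegative binary forms are sums of squares, so the second fact gives
$$\|\theta\|^{4m}\preceq q(z_i,\theta)^2+C_0(z_i^T\theta)^2\|\theta\|^{4m-2}.$$
Multiply by $\chi_ia_i\|\theta\|^{2\nu}$, average over $i$, and apply any $L$ of level $\ell$. At most $\delta n$ of the $\chi_i$ vanish, so the left side becomes at least $(1-\ell-\delta)|L|^{2k}=3\delta|L|^{2k}$. By (14) and (4), the right side becomes at most
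$$2\delta|L|^{2k}+C_0\gamma_L(Z^\circ)^2|L|^{2k-2}.$$
Hence $|L|^2\le(C_0/\delta)\gamma_L(Z^\circ)^2$, which is (R2). $\square$

**Example 1.** Take $d=r$. Theorem 4 then covers every fixed dimensional model in which $z$ has finite fourth moments and gives no mass to any proper subspace. The errors may be skewed or heteroscedastic. With the tuning constants of Theorem 4, $\hat\beta$ equals OLS with probability tending to one. So it is $\sqrt n$ consistent whenever OLS is, and it has full Gaussian efficiency.

**Example 2.** Take $\xi=(1,e)^T$ and $s=1$. This is regression with an intercept, up to $n^c-2$ normal predictors with unknown mean and covariance, and independent errors. The errors may have any fixed continuous distribution with a finite fourth moment.

**Example 3.** For small $\varepsilon$, (R1) implies (R2). In standard coordinates, apply $L$ to the average of
$$(1-a_i)\{2\kappa^4\|\theta\|^2-(z_i^{\circ T}\theta)^2\}^2\|\theta\|^{2k-4}.$$
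Together with (R1), this gives
$$L\{(\|\theta\|^2-Q_{Z^\circ})\|\theta\|^{2k-2}\}\le(\kappa^4\ell+1/4)|L|^{2k}.$$
If $\ell\le1/(4\kappa^4)$, then (4) gives $|L|^2\le2\gamma_L(Z^\circ)^2$.

Diakonikolas, Hopkins, Pensia and Tiegel (2025) proved that $C\|\theta\|^4-E(\zeta^T\theta)^4$ is a sum of squares for centered subgaussian $\zeta$, where $C$ depends only on the subgaussian constant. Let $z=A(1,\zeta^T)^T$ with $\operatorname{Cov}(\zeta)=I$. By the first fact in the proof above, (R1) holds with probability tending to one when $d\le n^c$. So Theorem 3 applies to all such models, discrete predictors included, with a positive $\varepsilon$ that is free of $p$.

Stability also controls sampling variation when outliers are present.

**Corollary.** In Example 2, let the errors be $N(0,\sigma_0^2)$ and put $\Sigma=Exx^T$. Replace a fixed set of at most $\varepsilon n$ cases by any fixed points. There are a nonrandom vector $b_n$ and an event $\mathcal A$ with $P(\mathcal A)\to1$ such that, for all $u$ and all $t>0$,
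$$P\Big(\mathcal A\ \text{ and }\ |u^T(\hat\beta-b_n)|>t\sigma_0\sqrt{u^T\Sigma^{-1}u/n}\Big)\le2e^{-t^2/C}.$$
The constant $C$ does not depend on $n$, $p$ or the outliers.

**Proof.** Standardize so that $Ezz^T=I$. Let $\mathcal A$ be the event that $Z^\circ$ is regular and $I/2\le S\le2I$. If two clean samples in $\mathcal A$ are within $\rho/2$ in $\|\cdot\|_n$, their contaminated versions lie in a common $\mathcal N$, and (1) applies. Otherwise, use the fact that both fits are bounded, by (9).

So on $\mathcal A$, $\hat\beta$ is a Lipschitz function of the underlying standard normal variables, with constant $O(n^{-1/2})$. By Kirszbraun's theorem it extends to the whole space with the same constant. Let $b_n$ be the mean of the extension, and apply the Gaussian concentration inequality. $\square$

The weights also bear on the leverage group problem of Huber and Ronchetti (2009, p. 154). If $j\le\varepsilon n$ cases of a regular sample are replaced, then (8) gives $\sum(1-\hat w_i)^2\le j$. By (8), (9) and the Cauchy-Schwarz inequality, every $l\times l$ principal submatrix of the weighted hat matrix has largest eigenvalue at most $(B^2/c_1)\sqrt{l/n}$. Thus one set of weights limits the joint leverage of all small groups at once.

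## 5. CONCLUDING REMARKS

The stability question has two answers. If the clean data are only assumed to be in general position, the largest outlier fraction under which an equivariant estimator can be guaranteed stable tends to 1/3. If the clean data are regular, any fixed fraction below 1/2 is compatible with equivariance, agreement with OLS, a dimension free Lipschitz constant and polynomial running time. Theorem 3 gives the same stability for the second moment matrix $\hat M$.

The new estimator can replace OLS inside `hbreg`. Take $\tau=(1-2\varepsilon)/4$ and the LTS criterion with coverage between $n/2$ and $(1/2+\tau)n$. On $\mathcal N$, Lemma 2a shows that every fit has criterion value at least $n\sigma^2/(4\kappa^2)$, while (9) shows that the value for $\hat\beta$ is $O(n\sigma^2)$. So if the constant $a$ of `hbreg` is large enough, it chooses $\hat\beta$ throughout $\mathcal N$ and is stable there. It keeps the breakdown guarantee of Olive and Hawkins (2011), which comes from its third fit.

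There are several limitations. The exponent in the running time, the constant $C$ and the required sample size all grow as $\varepsilon$ approaches 1/2. The algorithm has not been implemented, and we do not claim that it is fast in practice. The tuning constants must be large enough for the clean distribution, and nothing beyond equivariance is proved for $\hat\beta$ outside $\mathcal N$. It remains open whether (1) can be achieved at a cost comparable to that of a few OLS fits.
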